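\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{On Irreducible Strong $P_0$-Tensors and Polynomial $P_0$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Huang, Suo and Wang introduced strong $P_0$-tensors in order to carry the Aganagic--Cottle theorem on $Q$-matrices over to tensor complementarity problems. We ask when such a tensor can be irreducible and, more generally, which degrees an irreducible polynomial $P_0$-function on $\R^n$ can have. We prove that such a function is either affine or has a component of odd degree at least three, and that there is no other restriction on the degrees. The proof rests on a parity theorem: the exponent matrix of an irreducible monomial $P_0$-function is a permutation matrix modulo $2$. It follows that every strong $P_0$-tensor of odd order is nilpotent, and that its complementarity problem has no nonzero solution unless the vector $q$ has a zero entry. This proves the conjecture of Huang, Suo and Wang that strong $P_0$-tensors form a proper subclass of $P_0^\prime$-tensors. We also show that every quadratic or multi-affine $P_0$-function is block triangular with affine diagonal blocks. In particular, the mappings defined by third-order strong $P_0$-tensors form a set of dimension $(n^3-n)/6$.
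\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} strong $P_0$-tensor, $P_0$-function, tensor complementarity problem, irreducibility, leading monomial \vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 15A69, 15B48, 26B10.
\end{abstract}

\section{Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$. It defines a homogeneous polynomial mapping $x\mapsto \A x^{m-1}$ of $\R^n$ by
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
Given $q\in\R^n$, the tensor complementarity problem TCP$(q,\A)$ asks for a solution of
$$
x\geq 0,\quad \A x^{m-1}+q\geq 0,\quad x^T(\A x^{m-1}+q)=0.
$$
For a matrix $M$, this is the linear complementarity problem LCP$(q,M)$ \cite{cps}. Following Song and Qi \cite{sq-tcp}, $\A$ is a {\it $Q$-tensor} if the problem is solvable for all $q$, and an {\it $R_0$-tensor} if zero is the only solution for $q=0$.

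Aganagic and Cottle \cite{ac} showed in 1979 that the $Q$ and $R_0$ properties agree for $P_0$-matrices. Huang, Suo and Wang \cite{hsw} found that this fails for the $P_0$-tensors of Song and Qi \cite{sq}, and also for those of Ding, Luo and Qi \cite{dlq}, which they named $P_0^\prime$-tensors. They recovered the theorem for {\it strong $P_0$-tensors}, that is, under the assumption that $\A x^{m-1}$ is a $P_0$-function on $\R^n$. The present paper studies the structure that this assumption imposes.

Recall that a matrix is irreducible if its digraph is strongly connected. In the same way, we call a polynomial mapping irreducible if each component depends on each variable, directly or through other components. Every polynomial $P_0$-function is block triangular with strongly connected blocks, so the irreducible case is the basic one. Irreducible $P_0$-matrices are plentiful, and this suggests the following question, which we have not seen in the literature.

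\medskip
\noindent{\bf Q}: For which orders are there irreducible strong $P_0$-tensors? More generally, which degrees can the components of an irreducible polynomial $P_0$-function have?
\medskip

Section 3 gives a complete answer. The order must be even, and positive degrees $d_1,\ldots,d_n$ occur exactly when all of them equal $1$ or one of them is odd and at least $3$. We reduce the question to monomial mappings by a limit argument given in Section 2, and then determine their exponents modulo $2$.

Some restrictions in odd order are already known. Yuan and You \cite{yy} showed that there is no $P$-tensor of odd order in the sense of \cite{sq}. For a strong $P_0$-tensor of odd order, Huang, Suo and Wang \cite{hsw} proved that $(\A x^{m-1})_i$ does not involve $x_i$. They showed that strong $P_0$-tensors are $P_0^\prime$-tensors when $m$ is even or $n=2$, and conjectured a proper inclusion in general. In Section 4 we obtain a nilpotent normal form for all strong $P_0$-tensors of odd order. It proves the conjecture, and it solves TCP$(q,\A)$ for every $q$ without zero entries.

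Earlier work on polynomial mappings with sign conditions on Jacobian minors has mainly concerned invertibility, in the tradition of Gale and Nikaido \cite{gn}; see \cite{bs,ep,mfr}. In particular, Kurdyka and Rusek \cite{kr} proved that a quadratic mapping of $\R^n$ with nowhere vanishing Jacobian determinant has a rational inverse. In Section 5 we show that a quadratic $P_0$-function, singular or not, is block triangular with affine diagonal blocks in the given coordinates. This yields a description of the third-order strong $P_0$-tensors. Section 6 contains our conclusions.

Throughout, $[n]=\{1,\ldots,n\}$, and $\T_{m,n}$ is the set of real tensors of order $m\geq3$ and dimension $n\geq2$. For mappings we also allow $n=1$. We write $e_i$ for the $i$th unit vector, $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$, $\partial_j=\partial/\partial x_j$, and $f'=(\partial_jf_i)$ for the Jacobian matrix. For $K\subseteq[n]$, the symbols $x_K$, $f_K$ and $E_K$ denote the corresponding subvectors and principal submatrix. To {\it relabel} means to apply the same permutation to the variables and to the components.

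\section{Preliminaries}

This section collects the definitions and known facts that we need, followed by two simple reductions. A square matrix is a {\it $P_0$-matrix} ({\it $P$-matrix}) if its principal minors are all nonnegative (positive).

\begin{Definition}
A mapping $f:\R^n\to\R^n$ is a {\bf $P_0$-function} if, whenever $x\neq y$, some index $i$ satisfies
$$
x_i\neq y_i\quad\mbox{and}\quad (x_i-y_i)(f_i(x)-f_i(y))\geq0.
$$
\end{Definition}

\begin{Definition}
Let $\A\in\T_{m,n}$ and $f(x)=\A x^{m-1}$. We write
\begin{itemize}
\item[(i)] $\A\in P_0$ if each $x\neq0$ has an index $i$ with $x_i\neq0$ and $x_if_i(x)\geq0$;
\item[(ii)] $\A\in P_0^\prime$ if each $x\neq0$ has an index $i$ with $x_i\neq0$ and $x_i^{m-1}f_i(x)\geq0$;
\item[(iii)] $\A\in SP_0$, and call $\A$ a {\bf strong $P_0$-tensor}, if $f$ is a $P_0$-function.
\end{itemize}
\end{Definition}

These three classes come from \cite{sq}, \cite{dlq} and \cite{hsw}, respectively.

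\begin{Definition}
The {\bf digraph} $\Gamma(f)$ of a polynomial mapping $f:\R^n\to\R^n$ has vertex set $[n]$, with an arc $i\to j$ whenever $\partial_jf_i\not\equiv0$. Loops are allowed. We call $f$ {\bf irreducible} if, for all $i,j\in[n]$, there is a walk of positive length from $i$ to $j$ in $\Gamma(f)$. A tensor $\A$ is irreducible if $x\mapsto\A x^{m-1}$ is.
\end{Definition}

For tensors that are symmetric in their last $m-1$ indices, this is the property usually called weak irreducibility \cite{fgh}.

\begin{Proposition}\label{known}
The following statements hold.
\begin{itemize}
\item[(i)] A continuously differentiable mapping $f:\R^n\to\R^n$ is a $P_0$-function if and only if $f'(x)$ is a $P_0$-matrix for every $x\in\R^n$.
\item[(ii)] If $f$ is a $P_0$-function and the variables outside a nonempty set $K$ are given fixed values, then $x_K\mapsto f_K(x)$ is a $P_0$-function.
\item[(iii)] $SP_0\subseteq P_0$ in every order, and $P_0=P_0^\prime$ in even order.
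\end{itemize}
\end{Proposition}

Statement (i) is due to Mor\'e and Rheinboldt \cite[Section 5]{mr}. Statements (ii) and (iii) are immediate from the definitions; see also \cite[Section 3]{hsw}.

\begin{Lemma}\label{closed}
Let $f$ be a polynomial $P_0$-function with no constant component. Then there is a nonempty set $K\subseteq[n]$ such that no arc of $\Gamma(f)$ leaves $K$ and $f_K$ is an irreducible $P_0$-function of $x_K$.
\end{Lemma}
{\bf Proof.} Let $K$ be minimal among the nonempty sets that no arc leaves. For $i\in K$, consider the vertices reached from $i$ by walks of positive length. They form a subset of $K$ that no arc leaves, and this subset is nonempty because $f_i$ is not constant. Hence it equals $K$, so $f_K$ is irreducible. It is a $P_0$-function by Proposition \ref{known}(ii). \ep

\medskip
The second reduction is the familiar passage to leading terms by rescaling the variables. The same device shows that the vertices of the Newton polytope of a nonnegative polynomial are even \cite{rez}. For $w\in\R^n$, the {\it weight} of a term $cx^\alpha$, $c\ne0$, is $w^T\alpha$.

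\begin{Lemma}\label{lead}
Let $f$ be a polynomial $P_0$-function and $w\in\R^n$. Suppose that each $f_i$ has exactly one term $g_i$ of largest weight. Then $g=(g_1,\ldots,g_n)^T$ is a $P_0$-function.
\end{Lemma}
{\bf Proof.} Let $\mu_i$ be the weight of $g_i$. For $t>0$ put $U_t=\diag(t^{-\mu_i})$ and $V_t=\diag(t^{w_i})$. As $t\to\infty$, the coefficients of $U_tf(V_tx)$ tend to those of $g(x)$. Hence $U_tf'(V_tx)V_t\to g'(x)$ for each $x$. The set of $P_0$-matrices is closed, and it is preserved by multiplication with positive diagonal matrices. Now apply Proposition \ref{known}(i). \ep

\section{Degrees of irreducible polynomial $P_0$-functions}

In one variable, a nonconstant monomial can be nondecreasing only if its exponent is odd. Our first theorem is the counterpart of this fact in $n$ variables. Call a monomial a {\it near-square} if exactly one of its exponents is odd, that is, if it has the form $x_j(x^\beta)^2$. Its degree is then odd.

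\begin{Theorem}\label{parity}
Let $g$ be an irreducible $P_0$-function with $g_i(x)=c_ix^{\alpha^{i}}$, where $c_i\neq0$ and $\alpha^{i}$ is a vector of nonnegative integers. Then there is a permutation $\pi$ of $[n]$ such that
$$
\alpha^{i}\equiv e_{\pi(i)}\pmod 2,\qquad i\in[n].
$$
In particular, every $x^{\alpha^i}$ is a near-square.
\end{Theorem}
{\bf Proof.} Let $E$ be the matrix whose $i$th row is $\alpha^i$. Thus $E\geq0$, and $i\to j$ is an arc of $\Gamma(g)$ exactly when $E_{ij}>0$. Let $v^i\in\mathbb{F}_2^n$ be the residue of $\alpha^i-e_i$ modulo $2$. We proceed in four steps.

(a) We show that
\begin{equation}\label{minor}
\det E_S\neq0\quad\Longrightarrow\quad\sum_{i\in S}v^i=0.
\end{equation}
If $x$ has no zero entry, then $g'(x)=\diag(g_i(x))\,E\,\diag(1/x_j)$. Therefore
$$
\det g'(x)_S=\det E_S\cdot\prod_{i\in S}c_i\cdot x^{\sum_{i\in S}(\alpha^i-e_i)}.
$$
Suppose that $\det E_S\neq0$. If some $x_k$ had an odd exponent in this expression, then reversing the sign of $x_k$ would reverse the sign of a nonzero principal minor, contrary to Proposition \ref{known}(i).

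(b) We show that every closed walk $i_1\to\cdots\to i_r\to i_1$ satisfies
\begin{equation}\label{walk}
v^{i_1}+\cdots+v^{i_r}=0.
\end{equation}
Fix $k\in[n]$, and let $D$ be the diagonal matrix with $D_{ii}=(-1)^{v^i_k}$. By (\ref{minor}), the matrices $DE$ and $E$ have the same principal minors. So they have the same characteristic polynomial, and
$$
0=\operatorname{tr}E^r-\operatorname{tr}(DE)^r
=\sum_{i_1,\ldots,i_r}\left(1-D_{i_1i_1}\cdots D_{i_ri_r}\right)E_{i_1i_2}\cdots E_{i_ri_1}.
$$
All the summands are nonnegative, so all of them vanish. Along a closed walk the product of the entries of $E$ is positive, and hence $D_{i_1i_1}\cdots D_{i_ri_r}=1$. This is the $k$th coordinate of (\ref{walk}).

(c) We construct $\psi:[n]\to\mathbb{F}_2^n$ such that
\begin{equation}\label{pot}
\psi(j)=\psi(i)+v^i\quad\mbox{for every arc } i\to j.
\end{equation}
Choose a walk $1=i_0\to i_1\to\cdots\to i_r=j$ and set $\psi(j)=v^{i_0}+\cdots+v^{i_{r-1}}$. Any two such walks can be closed by the same walk from $j$ to $1$, so (\ref{walk}) shows that $\psi(j)$ does not depend on the choice. Extending a walk by one arc gives (\ref{pot}).

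(d) Fix $i\in[n]$ and put
$$
C=\{j\in[n]:\psi(j)=\psi(i)+v^i\}.
$$
By (\ref{pot}), $C$ contains all out-neighbors of $i$. Hence $C\neq\emptyset$, and $\alpha^i$ vanishes outside $C$. Again by (\ref{pot}), each vertex has either all or none of its out-neighbors in $C$.

Take a shortest walk $j_0\to j_1\to\cdots\to j_r=i$ that starts in $C$, where $r=0$ is allowed. Then $j_1,\ldots,j_r\notin C$. For $s<r$, the vertex $j_s$ has the out-neighbor $j_{s+1}\notin C$, so $\alpha^{j_s}$ vanishes on $C$. Moreover,
$$
v^{j_0}+\cdots+v^{j_r}=\psi(i)-\psi(j_0)+v^i=0,
$$
because $j_0\in C$. On the coordinates in $C$, the left-hand side equals $\alpha^i-e_{j_0}$ modulo $2$. Both $\alpha^i$ and $e_{j_0}$ vanish outside $C$. Thus $\alpha^i\equiv e_{j_0}\pmod2$, and we set $\pi(i)=j_0$.

Finally, each $j\in[n]$ lies on a directed cycle without repeated vertices, say with vertex set $Z$. The $j$th coordinate of (\ref{walk}) says that $\sum_{i\in Z}E_{ij}$ is odd, so $j=\pi(i)$ for some $i\in Z$. Hence $\pi$ is onto. \ep

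\medskip
The factorization of the Jacobian in (a) is standard for monomial mappings; see, for example, \cite{mfr}. Steps (b) and (c) are a sign version of the equality case in Wielandt's comparison theorem for nonnegative matrices \cite{wie}.

Passing to leading terms deletes arcs and usually destroys irreducibility. To apply Theorem \ref{parity} to a general polynomial mapping, we choose the weights so that walks toward a prescribed set of vertices survive.

\begin{Theorem}\label{main}
Let $f$ be an irreducible polynomial $P_0$-function.
\begin{itemize}
\item[(i)] A near-square occurs in every component of $f$.
\item[(ii)] If $f$ is not affine, then some component $f_i$ has odd degree $d\geq3$ and contains a near-square of degree $d$.
\end{itemize}
\end{Theorem}
{\bf Proof.} For (i), let $N=\{i\}$, where $i$ is any index, and let $\theta=0$. For (ii), let $N=\{i:\deg f_i\geq2\}$ and $\theta=1$. Denote by $\delta(j)$ the length of a shortest walk in $\Gamma(f)$ from $j$ to $N$, and relabel so that $\delta(1)\leq\cdots\leq\delta(n)$. Take an integer $B$ larger than all the degrees $\deg f_j$, and put
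$$
w_j=\theta+B^{-j},\qquad j\in[n].
$$
If $\theta=0$, these weights order the monomials of degree less than $B$ lexicographically, with $x_1>\cdots>x_n$. If $\theta=1$, they order them first by degree and then lexicographically. So each $f_l$ has a unique term $g_l$ of largest weight. This term is not constant, since $f_l$ is not. By Lemma \ref{lead}, $g$ is a $P_0$-function.

Let $l\notin N$, and let $j$ be the smallest out-neighbor of $l$ in $\Gamma(f)$. Our labeling gives $\delta(j)=\delta(l)-1$. Also, $x_j$ divides $g_l$: in case (i) because the order is lexicographic, and in case (ii) because $f_l$ is affine. Thus the arc $l\to j$ belongs to $\Gamma(g)$. By induction on $\delta$, every vertex reaches $N$ in $\Gamma(g)$.

Apply Lemma \ref{closed} to $g$. No arc of $\Gamma(g)$ leaves the resulting set $K$, so $K$ contains some $i\in N$. By Theorem \ref{parity} applied to $g_K$, the monomial of $g_i$ is a near-square. This proves (i). In case (ii) we also have $\deg g_i=\deg f_i\geq2$, and this degree is odd. \ep

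\begin{Corollary}\label{odddeg}
Every polynomial $P_0$-function has a component that is constant or of odd degree.
\end{Corollary}
{\bf Proof.} If no component is constant, take $K$ from Lemma \ref{closed}. Either the components of $f_K$ all have degree $1$, or Theorem \ref{main}(ii) applies to $f_K$. \ep

\medskip
We can now answer question {\bf Q}.

\begin{Theorem}\label{degrees}
Let $n\geq2$, and let $d_1,\ldots,d_n$ be positive integers. The following are equivalent.
\begin{itemize}
\item[(a)] There is an irreducible polynomial $P_0$-function $f$ with $\deg f_i=d_i$ for all $i$.
\item[(b)] There is such an $f$ for which $f'(x)$ is a $P$-matrix at every $x\in\R^n$.
\item[(c)] Either $d_1=\cdots=d_n=1$, or some $d_i$ is odd and at least $3$.
\end{itemize}
Moreover, $\T_{m,n}$ contains an irreducible strong $P_0$-tensor if and only if $m$ is even.
\end{Theorem}
{\bf Proof.} Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{main}(ii). Assume (c). If all $d_i=1$, use a symmetric positive definite matrix without zero entries. Otherwise we may suppose that $d_1\geq3$ is odd. For $j\geq2$ put $k_j=\lfloor(d_j-1)/2\rfloor$ and $\rho_j=1+x_1^2+x_j^2$. Choose $L>4(d_2+\cdots+d_n)$ and define
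$$
f_1=L(x_1^{d_1}+x_1)+x_2+\cdots+x_n,\qquad f_j=x_j\rho_j^{k_j}+x_1^{d_j}\quad(j\geq2).
$$
This mapping has the required degrees. It is irreducible, since $1\to j$ and $j\to1$ are arcs for all $j\geq2$. We have $\partial_1f_1\geq L(1+x_1^2)/2$ and, for $j\geq2$,
$$
\partial_jf_j\geq\rho_j^{k_j},\qquad
|\partial_1f_j|\leq k_j\rho_j^{k_j}+d_j|x_1|^{d_j-1}\leq2d_j(1+x_1^2)\rho_j^{k_j}.
$$
For $S\subseteq\{2,\ldots,n\}$, the principal minors of $f'$ on $S$ and on $S\cup\{1\}$ are
$$
\prod_{j\in S}\partial_jf_j\qquad\mbox{and}\qquad
\Big(\partial_1f_1-\sum_{j\in S}\frac{\partial_1f_j}{\partial_jf_j}\Big)\prod_{j\in S}\partial_jf_j.
$$
Both are positive by the choice of $L$. This proves (b).

For an irreducible tensor, every component of $\A x^{m-1}$ has degree $m-1$. If $\A\in SP_0$, then $m$ is even by Corollary \ref{odddeg}. Conversely, let $m$ be even and let all entries of $\A$ equal $1$. Then $\A$ is irreducible. Its Jacobian is $(m-1)(x_1+\cdots+x_n)^{m-2}$ times the all-ones matrix, so $\A\in SP_0$. \ep

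\medskip
These results depend on having all principal minors nonnegative, and on having this on the whole space.

\begin{Example}\label{limits}
The mappings
$$
f(x)=\begin{pmatrix}x_1+x_2^2\\ x_1+x_2+x_2^2\end{pmatrix},\qquad
h(x)=\begin{pmatrix}(x_1+x_2)^2\\ (x_1+x_2)^2\end{pmatrix}
$$
are irreducible, and all their components have degree $2$. The first has a polynomial inverse, and both leading principal minors of $f'$ equal $1$. The Jacobian of the second is a $P_0$-matrix at every $x\geq0$.
\end{Example}

Indeed, $x_2=f_2-f_1$, $x_1=f_1-(f_2-f_1)^2$ and $\partial_1f_1=\det f'=1$, while $h'(x)$ is $2(x_1+x_2)$ times the all-ones matrix.

\section{Strong $P_0$-tensors of odd order}

Huang, Suo and Wang proved the following in \cite[Propositions 3.5 and 3.6].

\begin{Proposition}
If $m$ is even or $n=2$, then every strong $P_0$-tensor in $\T_{m,n}$ is a $P_0^\prime$-tensor.
\end{Proposition}

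For odd $m$ and $n=2$, their argument shows that one of the two components of $\A x^{m-1}$ vanishes identically. Section 3 provides a vanishing component in every dimension, and this leads to a normal form.

\begin{Theorem}\label{flag}
Let $m$ be odd, let $\A\in\T_{m,n}$ be a strong $P_0$-tensor, and put $f(x)=\A x^{m-1}$. After relabeling, the polynomial identities
\begin{equation}\label{eflag}
f_i(0,\ldots,0,x_i,\ldots,x_n)\equiv0,\qquad i\in[n],
\end{equation}
hold. In particular, $f_1\equiv0$.
\end{Theorem}
{\bf Proof.} Suppose that the labels $1,\ldots,i-1$ have been chosen. Set $x_1=\cdots=x_{i-1}=0$. By Proposition \ref{known}(ii), the remaining components form a $P_0$-function of the remaining variables. Each of them is zero or is homogeneous of the even positive degree $m-1$. By Corollary \ref{odddeg}, one of them is zero. Give its index the label $i$ and continue. \ep

\medskip
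We shall use (\ref{eflag}) in the following form:
\begin{equation}\label{first}
\mbox{if $z_i$ is the first nonzero entry of $z\in\mathbb{C}^n$, then $f_i(z)=0$.}
\end{equation}

First, we settle the conjecture stated after Proposition 3.6 of \cite{hsw}.

\begin{Theorem}\label{conj}
For all $m\geq3$ and $n\geq2$, the strong $P_0$-tensors in $\T_{m,n}$ form a proper subset of $P_0\cap P_0^\prime$.
\end{Theorem}
{\bf Proof.} Any tensor that satisfies (\ref{first}) lies in $P_0\cap P_0^\prime$. So the inclusion follows from Theorem \ref{flag} for odd $m$. For even $m$ it follows from Proposition \ref{known}(iii).

For any $m\geq3$, take a tensor with $f_2=x_1x_2^{m-2}$ and all other components zero. It satisfies (\ref{first}). It is not a strong $P_0$-tensor, because $\partial_2f_2=(m-2)x_1x_2^{m-3}$ takes negative values. \ep

\medskip
Second, we consider the complementarity problem and the eigenvalue equations of Qi \cite{qi}.

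\begin{Theorem}\label{tcp}
Let $m$ be odd and let $\A\in\T_{m,n}$ be a strong $P_0$-tensor.
\begin{itemize}
\item[(i)] Suppose that $q$ has no zero entry. Then TCP$(q,\A)$ is solvable if and only if $q>0$, and in that case zero is its only solution.
\item[(ii)] The $n$-fold composition of $x\mapsto\A x^{m-1}$ with itself is zero.
\item[(iii)] If $z\in\mathbb{C}^n\setminus\{0\}$ and $\lambda\in\mathbb{C}$ satisfy $\A z^{m-1}=\lambda(z_1^{m-1},\ldots,z_n^{m-1})^T$ or $\A z^{m-1}=\lambda z$, then $\lambda=0$.
\end{itemize}
\end{Theorem}
{\bf Proof.} Relabel as in Theorem \ref{flag}.

(i) Suppose that $x\neq0$ is a solution, with first nonzero entry $x_i$. Complementarity and (\ref{first}) give $q_i=f_i(x)+q_i=0$, which is excluded. The vector $x=0$ is a solution exactly when $q\geq0$.

(ii) By (\ref{eflag}), if the first $k-1$ entries of $x$ vanish, then the first $k$ entries of $f(x)$ vanish. Apply this for $k=1,\ldots,n$.

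(iii) Read either equation at the first nonzero entry of $z$ and use (\ref{first}). \ep

\medskip
In particular, such a tensor is not a $Q$-tensor, and it is not an $R_0$-tensor because $f(e_n)=0$. So in odd order the equivalent conditions of \cite[Theorem 3.1]{hsw} never hold. Statement (i) is false for the larger class $P_0$. The third-order $P_0$-tensor of \cite[Example 3.5]{hsw} has $\A x^2=(x_1x_2,-x_1^2)^T$, and $x=(1,1)^T$ is a solution for $q=(-1,1)^T$.

Third, we turn the necessary condition of Theorem \ref{flag} into a characterization.

\begin{Theorem}\label{dehom}
Let $m$ be odd and $\A\in\T_{m,n}$. Then $\A\in SP_0$ if and only if, after relabeling,
\begin{equation}\label{edehom}
\A x^{m-1}=\begin{pmatrix}0\\ x_1^{m-1}\,h(x_2/x_1,\ldots,x_n/x_1)\end{pmatrix}\qquad(x_1\neq0),
\end{equation}
where $h:\R^{n-1}\to\R^{n-1}$ is a polynomial mapping of degree at most $m-1$ such that both $h$ and $-h$ are $P_0$-functions.
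\end{Theorem}
{\bf Proof.} Put $f(x)=\A x^{m-1}$. By Theorem \ref{flag}, we may assume in both directions that $f_1\equiv0$. By homogeneity, (\ref{edehom}) then holds with $h(y)=(f_2(1,y),\ldots,f_n(1,y))^T$. The principal minors of $f'$ that involve the index $1$ vanish. For $x_1\neq0$, the principal submatrix on the other indices is
$$
x_1^{m-2}\,h'(x_2/x_1,\ldots,x_n/x_1).
$$
Since $m-2$ is odd, these matrices are all $P_0$-matrices exactly when $h'(y)$ and $-h'(y)$ are $P_0$-matrices for all $y$. The points with $x_1=0$ are covered by continuity. Proposition \ref{known}(i) completes the proof. \ep

\medskip
The next example shows that an arbitrary $P_0$-function of degree at most $m-1$ can appear inside the mapping $h$.

\begin{Example}
Let $m$ be odd, and let $p:\R^k\to\R^k$ be a polynomial mapping of degree at most $m-1$. Define $\A\in\T_{m,2k+1}$ by (\ref{edehom}) with $h(u,v)=(p(v),-u)$. Then $\A\in SP_0$ if and only if $p$ is a $P_0$-function.
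\end{Example}

To see this, consider the principal minor of $h'=\left(\begin{smallmatrix}0&p'(v)\\ -I&0\end{smallmatrix}\right)$ that corresponds to the variables $u_S$ and $v_T$. If $S\neq T$, it has a zero row or column. If $S=T$, it equals $\det p'(v)_S$ and has even order. Hence $h'$ and $-h'$ have the same principal minors, and the assertion follows from the proof of Theorem \ref{dehom}.

Finally, one may ask whether the symmetry $f(-x)=f(x)$ alone forces a $P_0$-function to have a constant component. It does for analytic mappings, but not for smooth ones.

\begin{Proposition}
Every real analytic $P_0$-function on $\R^n$ with $f(-x)=f(x)$ has a constant component.
\end{Proposition}
{\bf Proof.} Suppose not. Let $p_i$ be the nonzero homogeneous part of lowest degree in the Taylor series of $f_i-f_i(0)$ at the origin. Its degree $d_i$ is even and positive. For each $x$, the $P_0$-matrices $\diag(t^{1-d_i})f'(tx)$ tend to $p'(x)$ as $t\downarrow0$. So $p$ is a $P_0$-function, contrary to Corollary \ref{odddeg}. \ep

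\begin{Example}
Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ for $t\leq0$. Then
$$
f(x)=\begin{pmatrix}
\varphi(x_2x_3)\,\varphi(x_2x_4)\\
\varphi(x_1x_4)\,\varphi(-x_1x_3)\\
\varphi(x_1x_2)\,\varphi(-x_1x_4)\\
\varphi(x_1x_3)\,\varphi(-x_1x_2)
\end{pmatrix}
$$
is an even $P_0$-function of class $C^\infty$ on $\R^4$ with no constant component.
\end{Example}

Only the $P_0$ property needs checking. If $f_1(x)>0$, then $x_2,x_3,x_4$ have the same sign, and the other three components vanish. Any two of $f_2,f_3,f_4$ require opposite signs of some product $x_1x_j$ in order to be positive. So at most one component is nonzero at each point. Since $f_i\geq0$, its gradient vanishes wherever $f_i$ does. Thus $f'(x)$ has at most one nonzero row. Its diagonal is zero, so all its principal minors vanish. The same argument with $\varphi(t)=\max\{t,0\}^2$ gives a homogeneous example of class $C^1$.

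\section{Quadratic $P_0$-functions and strong $P_0$-tensors of order three}

The following result is due to Kurdyka and Rusek \cite{kr}; see also \cite{cam}.

\begin{Proposition}
A polynomial mapping $\R^n\to\R^n$ of degree two whose Jacobian determinant vanishes nowhere is a bijection with a rational inverse.
\end{Proposition}

By Example \ref{limits}, such a mapping can be irreducible without being affine. For $P_0$-functions this cannot happen, and nonlinear terms can occur only through the dependence of one block on earlier blocks. The same is true for {\it multi-affine} polynomials, which have degree at most one in each variable.

For an ordered partition $K_1,\ldots,K_s$ of $[n]$, write $y^t=x_{K_1\cup\cdots\cup K_{t-1}}$. The vector $y^1$ is empty.

\begin{Theorem}\label{cascade}
Let $f:\R^n\to\R^n$ be a polynomial mapping each of whose components has degree at most two or is multi-affine. Then $f$ is a $P_0$-function if and only if there is an ordered partition $K_1,\ldots,K_s$ of $[n]$ such that
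\begin{equation}\label{ecascade}
f_{K_t}(x)=M_t(y^t)\,x_{K_t}+b_t(y^t),\qquad t\in[s],
\end{equation}
where $M_t$ and $b_t$ have polynomial entries and every value of $M_t$ is a $P_0$-matrix.
\end{Theorem}
{\bf Proof.} If (\ref{ecascade}) holds, then $f'(x)$ is block triangular with diagonal blocks $M_t(y^t)$. Each of its principal minors is a product of principal minors of these blocks, so $f$ is a $P_0$-function.

Conversely, let $f$ be a $P_0$-function. Order the strongly connected components $K_1,\ldots,K_s$ of $\Gamma(f)$ so that $f_{K_t}$ depends only on $y^t$ and $x_{K_t}$. Fix $t$ and write $K=K_t$. If $K$ is a single vertex without a loop, then (\ref{ecascade}) holds with $M_t=0$.

Otherwise, regard each nonzero $\partial_jf_i$ with $i,j\in K$ as a polynomial in $x_K$, and select one of its nonzero coefficients. These finitely many coefficients are polynomials in $y^t$, so they are all nonzero on a dense set $U$. For $y^t\in U$, the mapping $x_K\mapsto f_K(y^t,x_K)$ is irreducible, and it is a $P_0$-function by Proposition \ref{known}(ii). Each of its components has degree at most two or is multi-affine, so none contains a near-square of degree at least three. By Theorem \ref{main}(ii), this mapping is affine.

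Thus the coefficients in $f_K$ of the monomials of degree at least two in $x_K$ vanish on $U$, and hence vanish identically. This gives (\ref{ecascade}). The matrix $M_t(y^t)$ is a principal submatrix of $f'(x)$, so it is a $P_0$-matrix. \ep

\medskip
For such an $f$, a vector $x$ solves the nonlinear complementarity problem for $f+q$ exactly when $x_{K_t}$ solves LCP$(q_{K_t}+b_t(y^t),M_t(y^t))$ for every $t$. If $f'(x)$ is always a $P$-matrix, then each of these problems has a unique solution \cite{cps}. The nonlinear problem is then solved exactly by at most $n$ successive linear ones.

For tensors of order three, Theorem \ref{cascade} gives both the form and the size of the class.

\begin{Theorem}\label{three}
(i) A tensor $\A\in\T_{3,n}$ is a strong $P_0$-tensor if and only if $f(x)=\A x^2$ has the form (\ref{ecascade}), where the entries of $M_t$ are linear forms, the entries of $b_t$ are quadratic forms, and every value of $M_t$ is a $P_0$-matrix. In particular, $f_{K_1}\equiv0$.

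(ii) The mappings $x\mapsto\A x^2$ defined by the strong $P_0$-tensors in $\T_{3,n}$ form a semialgebraic set of dimension $(n^3-n)/6$.
\end{Theorem}
{\bf Proof.} Statement (i) is Theorem \ref{cascade} together with homogeneity.

The set in (ii) is semialgebraic by the Tarski--Seidenberg theorem. It contains every mapping in which $f_i$ is a quadratic form in $x_1,\ldots,x_{i-1}$. These mappings form a linear space of dimension
$$
\sum_{p=0}^{n-1}\binom{p+1}{2}=\binom{n+1}{3}=\frac{n^3-n}{6}.
$$

For the upper bound it suffices to treat one ordered partition, since there are finitely many. Let $k=|K_t|$, $p=|K_1|+\cdots+|K_{t-1}|$ and $M=M_t$. The diagonal entries of $M$ are nonnegative linear forms, so they are zero. The principal minors of order two then give $M_{ij}M_{ji}\leq0$ everywhere, and so $M_{ij}$ and $M_{ji}$ are linearly dependent. The dependent pairs of linear forms in $p$ variables form a set of dimension at most $p+1$. Hence the admissible pairs $(M_t,b_t)$ form a set of dimension at most
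$$
(p+1)\binom{k}{2}+k\binom{p+1}{2}=\binom{p+k+1}{3}-\binom{p+1}{3}-\binom{k}{3},
$$
where we used Vandermonde's identity. Dropping the last term and summing over $t$ gives the bound $\binom{n+1}{3}$. \ep

\medskip
By comparison, the class $P_0$ contains every third-order tensor with $x^T\A x^2\equiv0$. The corresponding mappings already form a space of dimension $n\binom{n+1}{2}-\binom{n+2}{3}=(n^3-n)/3$.

The blocks in Theorem \ref{three} cannot always be taken to be single indices.

\begin{Example}
Let $n\geq3$, and let $W$ be an irreducible skew-symmetric matrix of order $n-1$. Write $x=(x_1,u)$ and define $\A x^2=(0,x_1Wu)$. Then $\A\in SP_0$, and its digraph has a strongly connected component with $n-1$ vertices.
\end{Example}

This follows from Theorem \ref{three}(i) with $K_1=\{1\}$ and $M_2=x_1W$, since skew-symmetric matrices are $P_0$-matrices.

\section{Conclusions}

We determined the degrees that irreducible polynomial $P_0$-functions on $\R^n$ can have, and showed that irreducible strong $P_0$-tensors exist precisely in even order. The obstruction is a parity law for the exponents of leading monomials. In odd order it forces a nilpotent normal form, which proves the conjecture of Huang, Suo and Wang and settles TCP$(q,\A)$ whenever $q$ has no zero entry. For quadratic and multi-affine $P_0$-functions it forces a block triangular form with affine diagonal blocks. This reduces third-order strong $P_0$-tensors to linear spaces of $P_0$-matrices and gives the dimension of the class. The parity law comes from changing the signs of the variables, and by Example \ref{limits} the restriction on degrees disappears when the $P_0$ property is required only on the nonnegative orthant.

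\end{document}
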